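# How Much Privacy Does Social Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Che and Hörner derive optimal recommendations for a new product when messages are fully private or fully public. We determine how far the public benchmark can be improved by arrangements in between. The setting is their good-news model, with a prior at which nobody would consume. Each of finitely many audiences reads the entire history of some message boards, and nothing else. Order the audiences by inclusion of what they read, and let $Q$ be the signed chain polynomial of this order, evaluated at the ratios of prior odds to break-even odds. Below a threshold given by the first zero of the polynomial, no policy achieves more than $1/Q$ times the welfare of full transparency, and no smaller constant works for all discount and background learning rates. The threshold is Shearer's threshold for the Lovász local lemma. As the background learning rate $\rho$ vanishes, the fastest discovery of a good product takes time of order $1/\rho$ below the threshold and $\log(1/\rho)$ above it. For audiences with separate boards we find the exact growth rate of learning. With a common cost and a sufficiently patient designer, of the order of $\log(1/\rho)$ audiences are necessary and sufficient to retain a constant fraction of the welfare from private recommendations.

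**Keywords:** experimentation, social learning, information design, Lovász local lemma.
**JEL Codes:** D82, D83.

## 1 Introduction

A platform can get an unproven product tried by recommending it before knowing that it is good. Che and Hörner (2015, 2018) call this *spamming*. Users comply because the spam is pooled with genuine recommendations. Che and Hörner solve the designer's problem when each user sees only his own message, and when every user sees every message ever sent. They show that the second regime is strictly worse (Propositions 1 and 2; we use the numbering of the 2015 version).

Many platforms fit neither description. They run regional storefronts, newsletters and subscription tiers, each with a shared history, and some users read several of these. Is a little segmentation as good as full privacy? Does it help to give some users more information than others?

We answer these questions with bounds that hold for all policies, together with policies that approach the bounds. The key observation is that a discovery can finance new spam only if it surprises someone. A discovery made by one audience's experiment does little to persuade those who watched the experiment being launched. It can, however, be used to persuade *every* audience that did not watch. Their experiments yield further discoveries, and the issue is whether this cascade dies out.

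There are three results. First, we compute the largest factor by which design can improve on full transparency, for any finite pattern of readership. When finite, it is the reciprocal of an explicit polynomial, the same one that gives the sharp form of the Lovász local lemma. Second, the first zero of this polynomial separates the systems that remain stuck in a cold start from those in which learning can grow exponentially. Nested subscription tiers always remain stuck, however many there are. Third, for separate boards we find the exact growth rate. With a common cost, it falls short of the private rate for every finite number of audiences, and the shortfall tells us how many audiences a platform needs.

The paper belongs to the literature on incentivized exploration begun by Kremer, Mansour and Perry (2014) and by Che and Hörner. Lyu (2024) extends optimal recommendation to general feedback, and Chakarov, Cohen and Srebro (2026) give agents outside information. Closest in motivation are Bahar, Smorodinsky and Tennenholtz (2016), whose agents observe their neighbors' actions. They give degree conditions for asymptotically optimal exploration. Our constructions borrow their idea of using one favorable event to persuade several agents who cannot see each other. Immorlica, Mao, Slivkins and Wu (2020) also obtain exploration from separated groups. To our knowledge, none of this work gives an exact threshold or welfare factor for a given information structure.

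The model of boards is a dynamic version of the multi-channel persuasion of Babichenko, Talgam-Cohen, Xu and Zabarnyi (2022); see also Galperti and Perego (2025). They show that only the inclusion order among receivers matters, and we use their secret-sharing device. Our contribution is to compute what an order is worth when persuasion produces the evidence for later persuasion. For mutually incomparable audiences, our bound has the same form as the critical path bound of Kajii and Morris (1997). The polynomial identity that we use is classical (Cartier and Foata, 1969; Carlitz, Scoville and Vaughan, 1976).

## 2 Illustrative Example

The accounting in this section is informal. Let the prior that the product is good be $2/7$ and the cost of trying it be $1/2$. A recommendation is then credible if it is at most $2/5$ as likely for a bad product as for a good one.

Suppose the designer's own research identifies a good product with a small probability $g$, and that an experiment, once launched, settles the matter. A board can carry spam with probability $x$ if $x\le\frac25(x+g)$, that is, if $x\le\frac23g$.

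**One board.** The probability of discovery rises to $\frac53g$. The new discoveries finance nothing further, because they occur when the board is already recommending the product.

**Two separate boards.** The same $g$ supports spam of $\frac23g$ on each board, on disjoint events. Each audience's discoveries are news to the other audience, and support a further generation of spam that is $\frac23$ as large. The total is $g+\frac43g(1+\frac23+\frac49+\cdots)=5g$.

**Three separate boards.** Each discovery can now be used twice, so each generation is $\frac43$ times the last. An arbitrarily small $g$ grows into a substantial probability of discovery.

**Three nested tiers.** If each audience also reads the boards of those below it, discoveries are useful only to lower tiers. The cascade ends at $(\frac53)^3g\approx4.6g$, which is less than two separate boards deliver.

## 3 Model

A product is good ($\omega=1$) with probability $p^0$ and bad ($\omega=0$) otherwise. A unit flow of short-lived agents arrives in continuous time. A share $w_i>0$ of them belongs to *audience* $i\in\{1,\dots,n\}$. These agents receive $\omega-c_i$ from consuming and zero otherwise, where $0<p^0<c_i<1$. Put

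$$\varepsilon_i:=\frac{p^0/(1-p^0)}{c_i/(1-c_i)}\in(0,1).$$

This is $\ell^0/k$ in the notation of Che and Hörner.

If the product is good and a fraction $a^i_t$ of each audience $i$ consumes, the designer receives conclusive good news at rate $\lambda(\rho+\sum_iw_ia^i_t)$. Here $\lambda>0$, and $\rho>0$ measures background learning. Let $T$ be the date of the first news, with $T=\infty$ for a bad product.

The designer posts arbitrary messages on finitely many *boards*. Audience $i$ reads a nonempty set $B_i$ of boards, and these sets are distinct. An agent sees the date and everything posted so far on his boards. He sees nothing else. Write $j\prec i$ if $B_j\subsetneq B_i$, and number the audiences so that $j\prec i$ implies $j<i$. A *system* is a specification of $(B_i,w_i,c_i)_i$. The case $n=1$ is public recommendation.

The designer commits to a policy and may randomize using a seed $\xi$ independent of $\omega$. Messages and consumption are measurable functions of $(t,\xi,T)$ which, for $t<T$, equal their values at $(t,\xi,\infty)$. Let $\mathcal F^i$ be the completed right-continuous filtration generated by the boards in $B_i$, and let $\pi^i_t$ be the right-continuous posterior.

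A policy is *incentive compatible* if each $a^i$ is $\mathcal F^i$-progressive and, almost surely for almost all $t$, equals $0$ when $\pi^i_t<c_i$ and $1$ when $\pi^i_t>c_i$. The designer thus breaks ties. Welfare is

$$W=\mathbb E\int_0^\infty e^{-rt}\sum_iw_ia^i_t(\omega-c_i)\,dt,\qquad r>0.$$

Write $\mathbb P_\omega$ and $\mathbb E_\omega$ for probability and expectation given quality, and let $G(t):=\mathbb P_1(T\le t)$. Let $W^*$ and $G^*(t)$ be the suprema of $W$ and $G(t)$ over incentive compatible policies.

Under *full transparency* the designer posts the news when it arrives, and nobody consumes before then. Welfare is

$$W^{FT}=v\,\frac{\lambda\rho}{r+\lambda\rho},\qquad v:=\frac{p^0}{r}\sum_iw_i(1-c_i).$$

Let $\tau_i:=\inf\{t:\int_0^ta^i_u\,du>0\}$ be the date at which audience $i$ starts consuming. Let $\sigma_i$, a function of $\xi$ alone, be its value when $T=\infty$. Then

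$$\min\{\tau_i,T\}=\min\{\sigma_i,T\}.\tag{1}$$

**Lemma 1.** *Every incentive compatible policy has the following properties.*

*(i) If $\phi\ge0$ is bounded, $\mathcal F^i_{\tau_i}$-measurable, and zero on $\{\tau_i=\infty\}$, then $\mathbb E_0\phi\le\varepsilon_i\mathbb E_1\phi$.*

*(ii) $W\le v\,\mathbb E_1e^{-rT}=v\int_0^\infty re^{-rt}G(t)\,dt$.*

*(iii) If all agents arriving after a random date $T'$ know that the product is good, then $W\ge v\,\mathbb E_1e^{-rT'}$.*

*Proof.* (i) When $\tau_i<\infty$, there are dates decreasing to $\tau_i$ at which $\pi^i\ge c_i$. Hence $\pi^i_{\tau_i}\ge c_i$. Optional sampling gives $\mathbb E[(\omega-c_i)\phi]\ge0$, which is the claim.

(ii) An agent's expected surplus is $p^0(1-c_i)(\mathbb E_1a^i_t-\mathbb E_0a^i_t/\varepsilon_i)$. Since $\mathbb E_1a^i_t\le G(t)+\mathbb E_0a^i_t$, it is at most $p^0(1-c_i)G(t)$.

(iii) The same surplus equals $\mathbb E(\pi^i_t-c_i)^+\ge p^0(1-c_i)\mathbb P_1(\pi^i_t=1)$. ∎

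Below, $A\asymp B$ means that $A/B$ lies between two positive constants for all sufficiently small $\rho$. The constants may depend on the other parameters unless we say otherwise.

## 4 The Value of Recommendation Design

A *chain* is a set of pairwise comparable audiences, possibly empty. Define

$$Q(z):=\sum_{\text{chains }C}(-1)^{|C|}\prod_{i\in C}z_i .$$

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. The polynomial $x\mapsto Q(x\varepsilon)$ has a positive zero (Lemma 2 in the Appendix). Denote its smallest positive zero by $1/\Lambda$, and the multiplicity of that zero by $\nu$. Thus $\Lambda<1$ if and only if $Q(x\varepsilon)>0$ for all $x\in[0,1]$.

**Proposition 1.** *Fix a system, $p^0$ and $\lambda$.*

*(i) If $\Lambda<1$, then for all $r,\rho>0$,*

$$W^*\le\frac{W^{FT}}{Q(\varepsilon)}.$$

*The constant is best possible: $\lim_{r\to0}\liminf_{\rho\to0}W^*/W^{FT}=1/Q(\varepsilon)$.*

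*(ii) If $\Lambda\ge1$, the same iterated limit is infinite.*

The upper bound comes from applying each audience's incentive constraint to the event that it starts before everyone whose boards it can read in full. This gives a linear system of inequalities whose solution sums to $1/Q$.

The matching policy works in rounds. Within a round, news is released to the best-informed audiences first, and each audience finishes its experiment before anyone below it is told. The order matters: an audience that expected a genuine recommendation to appear at once on the lower boards would recognize spam by their silence.

With a common cost, write $\varepsilon$ also for the common value of the $\varepsilon_i$. Counting chains gives the following.

| Readership | $Q$ | $\Lambda>1$ if and only if |
|---|---|---|
| One public board | $1-\varepsilon$ | never |
| $n$ nested tiers | $(1-\varepsilon)^n$ | never |
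| $n$ separate boards | $1-n\varepsilon$ | $\varepsilon>1/n$ |
| Two separate services with $h$ tiers each | $2(1-\varepsilon)^h-1$ | $\varepsilon>1-2^{-1/h}$ |
| Three boards, all seven reading sets | $(1-\varepsilon)(1-6\varepsilon+6\varepsilon^2)$ | $\varepsilon>(3-\sqrt3)/6$ |

The first row says that Che and Hörner's optimal public policy never yields more than $k/(k-\ell^0)$ times the welfare of transparency. The second and fourth rows show that tiers and separation are complements. Tiers alone never cross the threshold, but two services with enough tiers cross it for any prior.

The factor $1/Q$ does not depend on the sizes of the audiences. It is also unchanged if the information order is reversed.

**The local lemma.** Join two audiences by an edge if they are incomparable. Chains are then independent sets, and $Q$ is the signed independence polynomial of the graph. Consider families of events $A_1,\dots,A_n$ with $\mathbb P(A_i)\le\varepsilon_i$, each independent of the collection of its non-neighbors. Shearer's (1985) theorem, in the form given by Scott and Sokal (2005), says that the least possible probability of avoiding all the events is $Q(\varepsilon)$ if $Q(x\varepsilon)>0$ on $[0,1]$, and zero otherwise.

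So *the greatest gain from recommendation design is the reciprocal of the sharp bound in the local lemma*. Every sufficient condition for that lemma becomes an impossibility result. For instance, suppose each audience is incomparable with at most $\Delta$ others and $\varepsilon_i\le1/(e(\Delta+1))$ for all $i$. Then $\Lambda<1$, whatever the number of audiences.

## 5 The Cold Start Threshold

For $q\in(0,1)$, let $t_q:=\inf\{t:G^*(t)\ge q\}$. This is the time needed to discover a good product with probability $q$.

**Proposition 2.** *Fix a system, $p^0$, $\lambda$ and $q\in(0,1)$, and let $\rho\to0$.*

*(i) If $\Lambda<1$, then $t_q\asymp1/\rho$.*

*(ii) If $\Lambda>1$, then $t_q\asymp\log(1/\rho)$.*

*(iii) If $\Lambda=1$, then $t_q$ is at least a constant times $\rho^{-1/(1+\nu)}$. There is $q_0>0$, independent of $\rho$, such that for $q\le q_0$ it is at most a constant times $\rho^{-1/(1+\nu)}(\log(1/\rho))^{\nu/(1+\nu)}$.*

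Below the threshold, no policy improves on the designer's own research by more than a constant factor. Above it, her research is needed only to start the cascade.

Every exponent $1/2,1/3,\dots$ occurs at the threshold. Stack $\nu$ layers of two incomparable audiences, each audience also reading all boards of the lower layers. Then $Q=(1-2\varepsilon)^\nu$, and part (iii) applies at $\varepsilon=1/2$.

## 6 Segmented and Private Recommendations

Crossing the threshold does not make a system as good as private recommendation. Call a system *segmented* if each audience reads a single board of its own, so that $\Lambda=\sum_i\varepsilon_i$. Whenever $\sum_i\varepsilon_i>1$, let $\gamma>0$ be the unique solution of

$$\sum_i\frac{\lambda w_i\varepsilon_i}{\lambda w_i+(1-\varepsilon_i)\gamma}=1.\tag{2}$$

**Proposition 3.** *Suppose $\sum_i\varepsilon_i>1$.*

*(i) Whatever the reading sets, $G^*(t)\le A_1\rho e^{\gamma t}$ for all $t$ and $\rho$, with $A_1$ independent of both.*

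*(ii) In a segmented system, $G^*(t)\asymp\min\{1,\rho e^{\gamma t}\}$ uniformly in $t\ge1/\gamma$. If $r\ne\gamma$, then $W^*\asymp\rho^{\min\{1,\,r/\gamma\}}$.*

The policy that attains this rate is simple. Each board independently uses Che and Hörner's random trigger for public spam (their equation (11)), treating the experiments of the other audiences as additional background learning.

Now let the cost be common. For $n>1/\varepsilon$ equal audiences, (2) gives

$$\gamma_n=\Big(1-\frac1{n\varepsilon}\Big)\gamma_\infty,\qquad\gamma_\infty:=\frac{\lambda\varepsilon}{1-\varepsilon}.$$

In the example of Section 2, three boards achieve one sixth of the rate $\gamma_\infty$.

Let $W_n$ be the supremum of $W^*$ over all systems with at most $n$ audiences. Let $W^{P}$ be the optimal welfare under private, possibly randomized, recommendations. The condition $r<\gamma_\infty$ below is the limit as $\rho\to0$ of Che and Hörner's condition $p^0>p^*$ for experimentation to be worthwhile.

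**Corollary 1.** *Suppose the cost is common and $r<\gamma_\infty$. Then $W^P\asymp\rho^{r/\gamma_\infty}$ and, uniformly over all $n$ with $\gamma_n>r$,*

$$\frac{W_n}{W^P}\asymp\rho^{\frac{r}{\gamma_\infty(n\varepsilon-1)}}.$$

*Consequently, $W_{n(\rho)}/W^P$ stays bounded away from zero as $\rho\to0$ if and only if $n(\rho)/\log(1/\rho)$ does.*

## 7 Conclusion

Privacy matters at two different scales. A fixed number of suitably separated audiences turns a wait of order $1/\rho$ into one of order $\log(1/\rho)$, and the polynomial $Q$ says exactly which systems do so. Under the assumptions of Corollary 1, retaining a fixed share of the private optimum requires the number of audiences to grow without bound as background learning vanishes.

Some questions remain. We have not characterized the optimal policy at fixed $r$ and $\rho$. The exact growth rate is established only for segmented systems. At the threshold, our upper bound on the discovery time loses a logarithmic factor and covers only small $q$. Finally, we have kept the assumptions of conclusive good news and unobserved consumption throughout.

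## Appendix

For a nonnegative vector $y$, let $|y|$ be the sum of its coordinates. For $z\in(0,\infty)^n$, define

$$K(z)_{ij}:=z_i\,\mathbf 1\{j\not\prec i\},\qquad R(z):=1+\sum_{u\ge0}|K(z)^uz|\in(1,\infty].$$

The diagonal of $K(z)$ is $z$, so its spectral radius $\Lambda(z)$ is positive. The function $R$ is increasing in $z$.

**Lemma 2.** *$R(z)$ is finite if and only if $\Lambda(z)<1$, and then $R(z)=1/Q(z)$. The smallest positive zero of $x\mapsto Q(xz)$ is $1/\Lambda(z)$. In particular, $\Lambda=\Lambda(\varepsilon)$.*

*Proof.* The entries of $K(z)^u$ sum to at least $\Lambda(z)^u$, so

$$|K(z)^uz|\ge\Lambda(z)^u\min_iz_i.\tag{3}$$

Hence the series diverges if $\Lambda(z)\ge1$. If $\Lambda(z)<1$, it converges, and $y:=\sum_uK(z)^uz$ satisfies

$$y_i=z_i\Big(1+\sum_{j\not\prec i}y_j\Big)=z_i\Big(R(z)-\sum_{j\prec i}y_j\Big).$$

Let $M_i$ be the sum of $(-1)^{|C|-1}\prod_{j\in C}z_j$ over chains $C$ with greatest element $i$. Then $M_i=z_i(1-\sum_{j\prec i}M_j)$, so induction on $i$ gives $y_i=R(z)M_i$. Summing over $i$ yields $R(z)-1=R(z)(1-Q(z))$, that is, $R(z)Q(z)=1$.

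Finally, $\Lambda(xz)=x\Lambda(z)$. Thus $Q(xz)=1/R(xz)>0$ for $0<x<1/\Lambda(z)$, and by (3) this tends to zero as $x\uparrow1/\Lambda(z)$. ∎

**Lemma 3.** *Let $s>0$, $\bar\lambda:=\lambda(1+\rho)$ and*

$$z_i(s):=\frac{\varepsilon_i}{1+(1-\varepsilon_i)s/\bar\lambda}.$$

*Every incentive compatible policy satisfies*

$$\mathbb E_1e^{-sT}\le\frac{\lambda\rho}{s+\lambda\rho}\,R(z(s)).$$

*Proof.* Write $z=z(s)$ and $b=\lambda\rho/(s+\lambda\rho)$. We may assume $R(z)<\infty$. Let $\sigma=\min_i\sigma_i$, and let $J$ be the least index attaining the minimum. Put

$$g_j:=\mathbb E_1[e^{-sT};\ \sigma<T,\ J=j].$$

Only background learning operates before $\sigma$, so $\mathbb E_1[e^{-sT};T\le\sigma]\le b$. Hence $\mathbb E_1e^{-sT}\le b+|g|$.

Fix $i$. Define

$$H_i:=\{\tau_i<\tau_j\text{ for all }j\prec i\},\qquad h_i:=\mathbb E[e^{-s\sigma_i};\ \sigma_i<\sigma_j\text{ for all }j\prec i].$$

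By our numbering, $J=i$ implies $\sigma_i<\sigma_j$ for all $j\prec i$. Given $\xi$, the hazard rate of $T$ never exceeds $\bar\lambda$. Therefore

$$g_i\le\frac{\bar\lambda}{\bar\lambda+s}\,\mathbb E[e^{-s\sigma};J=i]\le\frac{\bar\lambda}{\bar\lambda+s}\,h_i.\tag{4}$$

For $j\prec i$, the date $\tau_j$ is an $\mathcal F^i$-stopping time. So $H_i\in\mathcal F^i_{\tau_i}$, and Lemma 1(i) gives

$$h_i\le\varepsilon_i\,\mathbb E_1[e^{-s\tau_i};H_i].$$

We split the last expectation in two, using (1).

- On $H_i\cap\{\tau_i<T\}$, we have $\tau_i=\sigma_i<\sigma_j$ for all $j\prec i$. This part contributes at most $h_i$.
- On $H_i\cap\{\tau_i\ge T\}$, we have $e^{-s\tau_i}\le e^{-sT}$, and no audience $j\preceq i$ starts before $T$. So either $T\le\sigma$, or $\sigma<T$ and $J\not\preceq i$. This part contributes at most $b+\sum_{j\not\preceq i}g_j$.

Together with (4), this gives

$$(1-\varepsilon_i)(1+s/\bar\lambda)\,g_i\le\varepsilon_i\Big(b+\sum_{j\not\preceq i}g_j\Big).$$

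Add $\varepsilon_ig_i$ to both sides and divide by $1+(1-\varepsilon_i)s/\bar\lambda$ to obtain $g\le bz+K(z)g$. Since $K(z)^u\to0$, iteration gives $|g|\le b(R(z)-1)$. ∎

For the construction, take $d>0$, $\kappa,\delta\in(0,1)$ and an integer $N\ge1$. Put

$$D:=nd,\quad\beta:=e^{-\lambda\rho D},\quad\eta:=\min_i(1-e^{-\lambda w_id}),\quad y(m):=\sum_{u=1}^m\kappa^uK(\varepsilon)^{u-1}\varepsilon .$$

The vectors $y(m)$ increase with $m$, and $y(m)=\kappa(\varepsilon+K(\varepsilon)y(m-1))$ with $y(0)=0$.

**Lemma 4.** *Let $f(m)=\delta(1-\beta)y(m)$ for $m<N$, let $0\le f(N)\le\delta(1-\beta)y(N)$, and let $f(m)=0$ for $m>N$. Suppose that*

$$\eta\beta^N\ge\kappa\qquad\text{and}\qquad\sum_m|f(m)|\le1-\delta.\tag{5}$$

*Then there is an incentive compatible policy under which all agents arriving after $T+2D$ know that the product is good, and*

$$G(t)\ge1-e^{-\lambda\rho t}+e^{-\lambda\rho t}\,\eta\sum_{m:\,(m+1)D\le t}|f(m)|.\tag{6}$$

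*Proof.* *Channels.* To send a bit on "channel $i$," the designer posts one bit on each board in $B_i$. The posted bits are drawn uniformly, subject to their sum modulo 2 being the intended bit. An agent who reads all of $B_i$ recovers it. Anyone else sees only independent fair coins. Thus audience $i$ observes exactly the channels $j\preceq i$.

*The policy.* At date zero the designer secretly draws a pair $(i,m)$ with probability $f_i(m)$. With the remaining probability, which is at least $\delta$, she draws nothing.

Round $m\ge1$ is the interval $[mD,(m+1)D)$. It is divided into slots of length $d$, assigned to audiences $n,n-1,\dots,1$ in that order. In round $m$ she sends two bits on channel $i$:

- At the start of $i$'s slot, she raises a *flag* if and only if $T\le mD$ or the draw was $(i,m)$.
- At the end of the slot, she sends a *confirmation* if and only if $T\le mD$.

Audience $i$ consumes during its flagged slots and forever after a confirmation on its own channel. It does not consume at other times.

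Every audience receives a confirmation by $T+2D$. A draw $(i,m)$ adds $\lambda w_id$ to the cumulative hazard of news by date $(m+1)D$, which gives (6).

*Incentives not to consume.* Suppose that an agent in audience $i$ is not asked to consume. Then channel $i$ has carried no flag caused by news. Neither has any channel $j\prec i$, since its slot comes later in each round. His decoded history is therefore what it would be for a bad product with the same draw. Such a history is no more likely under $\mathbb P_1$ than under $\mathbb P_0$, so his posterior is at most $p^0<c_i$.

*Incentives to consume.* A bad product produces no confirmation and at most one flag. So a confirmation, or a second observed flag, proves that the product is good.

One history remains for each $m$: channel $i$ is currently flagged in round $m$, and no channel $j\preceq i$ was flagged earlier. It has probability $f_i(m)$ under $\mathbb P_0$. Under $\mathbb P_1$ it occurs on each of the following disjoint events:

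- the draw is $(i,m)$ and $T>(m-1)D$;
- the draw is $(j,m-1)$ for some $j\not\preceq i$, and $(m-1)D<T\le mD$;
- nothing is drawn, and $(m-1)D<T\le mD$.

It therefore suffices that

$$f_i(m)\le\varepsilon_i\beta^{m-1}\Big[f_i(m)+\eta\sum_{j\not\preceq i}f_j(m-1)+\delta(1-\beta)\Big].\tag{7}$$

This is trivial for $m>N$. If $m\le N$ and $f(m)=\delta(1-\beta)y(m)$, the recursion for $y$ gives

$$f_i(m)=\kappa\varepsilon_i\Big[f_i(m-1)+\sum_{j\not\preceq i}f_j(m-1)+\delta(1-\beta)\Big].$$

Then (7) follows from $f_i(m-1)\le f_i(m)$ and $\kappa\le\eta\beta^{m-1}$. Lowering $f_i(N)$ preserves (7), because its coefficient on the right is less than one. ∎

**Proof of Proposition 1.** Since $z(r)\le\varepsilon$, Lemmas 1(ii) and 3 give $W^*\le R(\varepsilon)W^{FT}$. By Lemma 2, it remains to show that the iterated limit is at least $R(\varepsilon)$, whether finite or not.

Fix $\kappa,\delta\in(0,1)$ and choose $d$ so that $\eta>\kappa$. For fixed $N$ and small $\rho$, (5) holds with $f(N)=\delta(1-\beta)y(N)$. Lemma 1(iii) and (6) give

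$$\frac{W^*}{W^{FT}}\ge e^{-2rD}\Big[1+\kappa\delta\,\frac{r(1-\beta)}{\lambda\rho}\sum_{m=1}^N|y(m)|\,e^{-(r+\lambda\rho)(m+1)D}\Big].$$

Let $\rho\to0$ and then $N\to\infty$:

$$\liminf_{\rho\to0}\frac{W^*}{W^{FT}}\ge e^{-2rD}\Big[1+\kappa\delta\sum_{m\ge1}rD\,e^{-r(m+1)D}\,|y(m)|\Big].$$

As $r\to0$, each weight $rDe^{-r(m+1)D}$ tends to zero and their sum tends to one. Since $|y(m)|\uparrow R(\kappa\varepsilon)-1$, the right side tends to $1+\kappa\delta(R(\kappa\varepsilon)-1)$. Now let $\kappa,\delta\uparrow1$ and use monotone convergence. ∎

**Proof of Proposition 2.** Take $\rho\le1$. Markov's inequality and Lemma 3 give, for all $s,t>0$,

$$G^*(t)\le e^{st}\,\frac{\lambda\rho}{s}\,R(z(s)),\qquad z(s)\le\frac{\varepsilon}{1+\theta s},\qquad\theta:=\frac{1-\max_i\varepsilon_i}{2\lambda}.\tag{8}$$

Also, (6) implies $G((N+1)D)\ge\eta\sum_m|f(m)|$.

(i) With $s=1/t$, (8) gives $G^*(t)\le e\lambda\rho t/Q(\varepsilon)$. Transparency gives $G^*(t)\ge1-e^{-\lambda\rho t}$.

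(ii) Fix $s$ with $1+\theta s>\Lambda$. Then (8) gives $G^*(t)=O(\rho e^{st})$, which proves the lower bound on $t_q$.

For the upper bound, choose $d$ and $\delta$ so that $\eta(1-\delta)\ge q$ and $\eta>1/\Lambda$. Choose $\kappa\in(1/\Lambda,\eta)$. Let $N$ be the least integer with $\delta(1-\beta)\sum_{m\le N}|y(m)|\ge1-\delta$, and scale down $f(N)$ so that $\sum_m|f(m)|=1-\delta$. By (3), $|y(m)|$ grows at least geometrically, so $N=O(\log(1/\rho))$. Hence $\beta^N\to1$, and (5) holds for small $\rho$. Lemma 4 gives $t_q\le(N+1)D$.

(iii) By Lemma 2, $R(x\varepsilon)=1/Q(x\varepsilon)\sim A(1-x)^{-\nu}$ as $x\uparrow1$, for some $A>0$. With $s=1/t$, (8) gives $G^*(t)=O(\rho t^{1+\nu})$ for $t\ge1$. This proves the lower bound.

The power series $R(x\varepsilon)$ has nonnegative coefficients. The Tauberian theorem for such series (Feller, 1971, XIII.5, Theorem 5) turns the asymptotic relation above into

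$$\sum_{u=1}^m|K(\varepsilon)^{u-1}\varepsilon|\sim A\,m^\nu/\nu!\qquad(m\to\infty).\tag{9}$$

Take $d=\log(1/\rho)/(\lambda\min_iw_i)$, so that $\eta=1-\rho$. For a constant $\zeta\in(0,1/2]$, set

$$\delta=\tfrac12,\qquad N=\lfloor\zeta(\lambda\rho D)^{-1/(1+\nu)}\rfloor,\qquad\kappa=1-1/N,$$

and leave $f(N)$ unscaled. As $\rho\to0$, we have $N\to\infty$ and $\rho N\to0$. Because $\nu\ge1$, also $\lambda\rho DN^2\le1/4$ for small $\rho$. Hence

$$\eta\beta^N\ge1-\rho-\lambda\rho DN\ge\kappa.$$

For $u\le N$ we have $\kappa^u\in[1/4,1]$. By (9), $\sum_m|f(m)|\asymp\lambda\rho DN^{1+\nu}\asymp\zeta^{1+\nu}$, with constants independent of $\zeta$. Fix $\zeta$ so small that this sum is eventually at most $1/2$. Then (5) holds, and $G((N+1)D)$ stays above some $q_0>0$. The date $(N+1)D$ has the stated order. ∎

**Proof of Proposition 3.** Put $\bar\varepsilon=\max_i\varepsilon_i$, $\mu_i=\lambda w_i/(1-\varepsilon_i)$ and $\bar\mu=\lambda/(1-\bar\varepsilon)$. Equation (2) reads $\sum_i\varepsilon_i\mu_i/(\gamma+\mu_i)=1$. For any incentive compatible policy, let $X_i(t):=\mathbb P(\sigma_i\le t)$ and

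$$Y_i(t):=\mathbb E\big[1-e^{-\lambda w_i(t-\sigma_i)^+}\big]=\int_0^t\lambda w_ie^{-\lambda w_iu}X_i(t-u)\,du.\tag{10}$$

Then $Y_i$ is absolutely continuous, with $Y_i'=\lambda w_i(X_i-Y_i)$ almost everywhere. Define

$$S(t):=\lambda\rho t+\sum_iY_i(t),\qquad V(t):=\sum_i\frac{Y_i(t)}{\gamma+\mu_i}.$$

(i) Given $\xi$, the probability of news by $t$ for a good product is at most

$$\lambda\rho t+\sum_j\big(1-e^{-\lambda w_j(t-\sigma_j)^+}\big).$$

Thus $G\le S$. On $\{\sigma_i>t\}$ the $i$th term vanishes, so $\mathbb P_1(T\le t<\sigma_i)\le S-Y_i$. By Lemma 1(i) and (1),

$$X_i\le\varepsilon_i\mathbb P_1(\tau_i\le t)\le\varepsilon_i(X_i+S-Y_i).$$

It follows that $Y_i'\le\mu_i(\varepsilon_iS-Y_i)$, and hence

$$V'\le S-\sum_i\frac{\mu_iY_i}{\gamma+\mu_i}=\lambda\rho t+\gamma V.$$

So $V\le\lambda\rho e^{\gamma t}/\gamma^2$. Since $S\le\lambda\rho t+(\gamma+\bar\mu)V$ and $t\le e^{\gamma t}/\gamma$,

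$$G(t)\le S(t)\le A_1\rho e^{\gamma t},\qquad A_1:=\lambda(2\gamma+\bar\mu)/\gamma^2.\tag{11}$$

This argument needs only that the left side of (2) be at most one.

(ii) *The policy.* Consider (10) together with the equations

$$X_i=\frac{\varepsilon_i(1-U_i)}{1-\varepsilon_iU_i},\qquad U_i(t):=e^{-\lambda\rho t}\prod_{j\ne i}(1-Y_j(t)).\tag{12}$$

Iterate them starting from $X=0$. The iterates increase, are nondecreasing in $t$, and satisfy $0\le X_i\le\varepsilon_i$. By monotone convergence their limit is a solution. It is continuous, and $X_i(0)=0$.

Draw $\sigma_1,\dots,\sigma_n\in[0,\infty]$ independently, with $\mathbb P(\sigma_i\le t)=X_i(t)$. Board $i$ recommends the product from $\tau_i=\min\{\sigma_i,T\}$ onward. Independence gives $\mathbb P_1(\tau_i>t)=(1-X_i)U_i$. So (12) says exactly that

$$\mathbb P_0(\tau_i\le t)=\varepsilon_i\mathbb P_1(\tau_i\le t)\quad\text{for all }t.$$

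The posterior is therefore $c_i$ from $\tau_i$ onward, and at most $p^0$ before. The policy is incentive compatible, so (11) applies to it. Moreover,

$$G=1-e^{-\lambda\rho t}\prod_j(1-Y_j)\ge1-e^{-S}\ge1-e^{-\gamma V}.$$

*Its growth.* Let $x=S-Y_i\in[0,S]$. Since $U_i\le e^{-x}$,

$$X_i\ge\frac{\varepsilon_i(e^x-1)}{e^x-\varepsilon_i}\ge\frac{\varepsilon_ix}{1-\varepsilon_i+x}\ge\frac{\varepsilon_i}{1-\varepsilon_i}\Big(x-\frac{S^2}{1-\bar\varepsilon}\Big).$$

Repeating the calculation in (i), now with equality in (2), gives

$$V'\ge\lambda\rho t+\gamma V-S^2/(1-\bar\varepsilon).$$

For $t\ge1/\gamma$ we have $\int_0^tue^{-\gamma u}du\ge1/(4\gamma^2)$. So (11) yields

$$e^{-\gamma t}V(t)\ge\frac{\lambda\rho}{4\gamma^2}-\frac{A_1^2\rho^2e^{\gamma t}}{\gamma(1-\bar\varepsilon)}.$$

Let $A_0:=\lambda(1-\bar\varepsilon)/(8\gamma A_1^2)$. The right side is at least $\lambda\rho/(8\gamma^2)$ as long as $\rho e^{\gamma t}\le A_0$. Because $G$ is nondecreasing, for $\rho\le A_0/e$ and all $t\ge1/\gamma$,

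$$G(t)\ge1-\exp\Big(-\frac{\lambda}{8\gamma}\min\{A_0,\rho e^{\gamma t}\}\Big).$$

Together with (11), this proves the claim about $G^*$.

*Welfare.* Lemma 1(ii) and (11) give

$$W^*\le v\int_0^\infty re^{-rt}\min\{1,A_1\rho e^{\gamma t}\}\,dt.$$

If $r>\gamma$, this is $O(\rho)$, and transparency attains that order.

Suppose $r<\gamma$. Run the policy above until the date $\bar t$ at which $\rho e^{\gamma\bar t}=A_0$, and be fully transparent afterward. This is incentive compatible, since an agent who learns that no news has arrived has posterior at most $p^0$. Apply Lemma 1(iii) with $T'=\max\{T,\bar t\}$, and bound the integral above, to obtain

$$v\big(1-e^{-\lambda A_0/(8\gamma)}\big)\Big(\frac{\rho}{A_0}\Big)^{r/\gamma}\le W^*\le v\,\frac{\gamma}{\gamma-r}\,(A_1\rho)^{r/\gamma}.\tag{13}$$

The upper bound in (13), like (11), holds for arbitrary reading sets. ∎

**Proof of Corollary 1.** Let $n_0$ be the least $n$ with $\gamma_n>r$, and take $n\ge n_0$. Each term of (2) is concave in $w_i$ and vanishes at $w_i=0$. So at $\gamma=\gamma_n$, the left side of (2) is at most one for every system with at most $n$ audiences. The upper bound in (13) therefore holds for all such systems. The lower bound holds for $n$ equal segments.

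The constants in (13) are positive and continuous in $\gamma$ on $[\gamma_{n_0},\gamma_\infty]$, and they do not otherwise depend on the system. Hence $W_n\asymp\rho^{r/\gamma_n}$ uniformly in $n\ge n_0$.

Private recommendations can replicate any system, by telling each agent what he would have done in it. Letting $n\to\infty$ shows that $W^P$ is at least a constant times $\rho^{r/\gamma_\infty}$.

Conversely, take any private policy, and let $\alpha_t$ be the expected fraction consuming at $t$ when the product is bad. When it is good, the expected fraction is at most $\alpha_t+G(t)$. Obedience thus requires $\alpha_t\le\varepsilon(\alpha_t+G(t))$. Therefore

$$G'\le\lambda(\rho+\alpha_t)\le\lambda\rho+\gamma_\infty G,$$

and $G(t)\le\lambda\rho e^{\gamma_\infty t}/\gamma_\infty$. The proof of Lemma 1(ii) applies unchanged and gives $W^P=O(\rho^{r/\gamma_\infty})$.

The formula for the ratio follows from

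$$\frac1{\gamma_n}-\frac1{\gamma_\infty}=\frac1{\gamma_\infty(n\varepsilon-1)}.$$

The final assertion follows from that formula and from $W_n\le W_{n_0}$ for $n<n_0$. ∎
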